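# Swap Rounding with Several Budgets: A Sharp Threshold for Multi-Arm Designs That Never Increase Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment comparing scarce programs must fill each program exactly and give each participant a prescribed lottery. With two arms, swap rounding does both, and for nonnegative outcomes its inverse probability weighted (IPW) estimator is never less precise than under independent assignment. We find the threshold at which the same guarantee becomes possible for every pairwise contrast among $K\ge3$ arms. With $n$ units, it is possible whenever all assignment probabilities are at least $\sqrt{17/n}$, regardless of $K$. The order $n^{-1/2}$ is necessary, and for $K=o(n^{1/4})$ the threshold is $(1+o(1))/(2\sqrt n)$. If the probabilities are comparable to the arms' capacity shares, a constant number of seats per arm suffices, so $K$ may be proportional to $n$. For fixed $K$, a covariate-stratified version keeps the finite-sample guarantee and makes unadjusted IPW semiparametrically efficient.

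## 1 Introduction

Experiments that allocate scarce resources face three demands. Each program has a fixed number of seats. Each participant has assignment probabilities chosen to reflect need, preferences or incentives (Narita, 2021). Finally, the dependence introduced to respect the seat counts should not make the estimates worse. Yamin, Kennedy and Wilder (2025) observed that swap rounding meets all three demands when there is one treatment and one control.

Consider a housing agency that compares two programs with its usual services. Suppose each of the three arms has one seat, and three applicants have lotteries $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(\frac12,0,\frac12)$. The only possible assignments are $(1,2,3)$ and $(2,3,1)$. Let $A_{ik}$ indicate that applicant $i$ receives arm $k$. Then $A_{11}-A_{23}$ has twice the variance it would have under independent assignment. With three arms, therefore, the demands can be incompatible.

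We show how much overlap is needed to reconcile them. Call a design *safe* if it meets all three.

- **Existence.** A safe design exists whenever some $17/\varepsilon^2$ units have all their probabilities at least $\varepsilon$. The other units' lotteries are unrestricted. Drawing it takes $O(nK)$ swaps (Theorem 1).
- **Sharpness.** The critical value of the smallest probability has order $n^{-1/2}$, uniformly over $3\le K\le\sqrt{n-1}$. It equals $1/(2\sqrt n)+O(K^2/n)$. The lower bound applies to all designs (Theorem 2).
- **Many arms.** If probabilities are within a factor $\Lambda$ of the capacity shares, then $\Lambda^{O(1)}$ seats per arm suffice for any $K$, while $\Lambda/8$ do not (Theorem 3).
- **Efficiency.** The first design can use covariates to attain the efficiency bound, with valid confidence intervals (Theorem 4).

Section 2 reviews earlier work, and Section 3 states the problem and the algorithm. Section 4 gives the finite-sample results, and Section 5 adds covariates and inference. Proofs are in the Supplementary Material.

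## 2 Related Works

With one budget, swap rounding (Chekuri et al., 2010) takes the form of the pivotal method of Deville and Tillé (1998) and the rounding of Srinivasan (2001). It produces negatively correlated indicators, and Chauvet (2012) computes the covariances of its ordered version. Yamin et al. (2025) apply it to two-arm experiments and propose swapping units with similar covariates. Their three requirements are our starting point, although we use none of their variance formulas. Koike et al. (2024) ask when scalar variables with a constant sum can be negatively dependent. Our inequality (3) is a multi-arm analogue of their necessary condition.

With several arms, exact capacities and marginals can always be achieved by rounding along cycles (Cox, 1987; Gandhi et al., 2006; Budish et al., 2013). Niazadeh et al. (2021) give an explicit law with prescribed marginals on matchings. The closest guarantee to ours is that of Gandhi et al., who obtain negative correlation *within* each arm. Akbarpour and Nikzad (2020) and Gölz et al. (2022) develop related guarantees for further constraints. A treatment contrast also depends on covariances *between* arms, which this guarantee does not control. For example, on the uniform $3\times3$ matrix, cycle rounding may return a uniformly random cyclic shift. This multiplies the variance of $A_{11}-A_{23}$ by $3/2$. We know of no earlier result that controls the signs of all between-arm covariances for general heterogeneous lotteries with exact capacities.

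Fine stratification makes simple estimators efficient in two-arm experiments with varying propensities (Cytrynbaum, 2021) and in multi-arm experiments with equal probabilities (Bai et al., 2024). Theorem 4 follows the standard argument of that literature. It adds compatibility with heterogeneous multi-arm lotteries, exact capacities and finite-sample safety.

## 3 Problem Formulation

There are $n$ units and $K$ arms. A *lottery matrix* $P=(p_{ik})$ is nonnegative, has row sums one, and has integer column sums $B_k$. A design is a random matrix $A\in\{0,1\}^{n\times K}$ with a single one in each row. Write $\mathbb V_{\rm ind}$ for variance when the rows are drawn independently from $P$. A design is **safe** if it satisfies the following criteria.

1. **Feasibility:** $\sum_iA_{ik}=B_k$ for every arm, with probability one.
2. **Preservation of marginals:** $\mathbb E A=P$.
3. **No loss of precision:** for all arms $k\ne l$ and all $u,v\in[0,\infty)^n$, the statistic $T=\sum_i(u_iA_{ik}-v_iA_{il})$ satisfies $\mathbb V(T)\le\mathbb V_{\rm ind}(T)$.

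### 3.1 Proposed Approach: Swap Rounding with a Reserve

The algorithm updates a nonnegative table, initially $P$, using three operations.

A **swap** chooses two rows and two arms $k\ne l$. It adds $Z(e_k-e_l)$ to the first row and subtracts the same vector from the second. Given step sizes $\alpha,\beta>0$, we take $Z=\beta$ with probability $\alpha/(\alpha+\beta)$ and $Z=-\alpha$ otherwise. Thus $Z$ has mean zero, and all row and column sums are preserved.

A **sweep with floor $f$** acts on a set of units. While two of them, with current rows $r$ and $s$, have $r_k,r_l,s_k,s_l>f$ for some $k\neq l$, swap them with

$$\alpha=\min(r_k,s_l)-f,\qquad \beta=\min(r_l,s_k)-f.$$

Each swap freezes another entry at $f$. At the end, *each pair of arms has at most one unit with both entries above $f$*. For two arms, a sweep with floor zero completes the rounding. For more arms it can get stuck, as in the housing example.

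A **block** replaces $m\ge2$ units having the same row $q$ by the single row $mq$. When that row has become integral, its seats are distributed among the $m$ units by a uniformly random permutation.

> **Algorithm 1.** The input is $P$ and a *reserve* $R$ of units whose entries are all at least $\varepsilon>0$.
>
> 1. Partition the units outside $R$ into arbitrary strata. Sweep each stratum with floor $0$.
> 2. Sweep $R$ with floor $\varepsilon$. Form blocks from the units that now have identical rows.
> 3. Sweep all units outside the blocks with floor $0$.
> 4. Use swaps with the blocks to make every row integral.
> 5. Distribute each block's seats at random, independently across blocks.

Appendix B specifies two ways to form the blocks and carry out Steps 3 and 4.

### 3.2 Notations and Assumptions

Unit $i$ has potential outcomes $Y_i(1),\dots,Y_i(K)$, and we observe $Y_i=\sum_kA_{ik}Y_i(k)$. When all probabilities are positive, the IPW estimator of the mean outcome in arm $k$ is

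$$\hat\theta_k=\frac1n\sum_i\frac{A_{ik}Y_i}{p_{ik}}.$$

Criterion 2 makes it unbiased. Criterion 3 says exactly that, for all fixed nonnegative outcomes, every contrast $\hat\theta_k-\hat\theta_l$ is at least as precise as under independent assignment. Section 4 treats outcomes as fixed, and Section 5 uses a superpopulation.

For $i\ne j$ and $k\ne l$, write

$$W_{ij}(k,l)=\operatorname{cov}(A_{ik},A_{jl}).$$

## 4 Methodology

### 4.1 Covariance Analysis

Call an array $(a_{ik})$ *comonotone* if $(a_{ik}-a_{il})(a_{jk}-a_{jl})\ge0$ for all $i,j,k,l$.

**Proposition 1 (Characterization of Safety).** *For a feasible design with marginals $P$, the following are equivalent.*

*(a) The design is safe.*

*(b) $W_{ij}(k,l)\ge0$ for all $i\ne j$ and $k\ne l$.*

*(c) $\mathbb V(T)\le\mathbb V_{\rm ind}(T)$ for every $T=\sum_{i,k}a_{ik}A_{ik}$ with comonotone coefficients.*

Part (c) also covers pooled arms. If the arms are rollout dates, for instance, then the two-arm design "treated by date $t$" is safe for every $t$ at once.

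The fixed column and row sums of $A$ give

$$\sum_{j\ne i}W_{ij}(k,l)=p_{ik}p_{il},\tag{1}$$

$$\sum_{l\ne k}W_{ij}(k,l)=-\operatorname{cov}(A_{ik},A_{jk})\le p_{ik}p_{jk}.\tag{2}$$

Since $W_{ij}(k,l)=W_{ji}(l,k)$, a safe design has $W_{ij}(k,l)\le p_{jk}p_{jl}$ by (1). Summing over $j$ yields the necessary condition

$$p_{ik}p_{il}\le\sum_{j\ne i}p_{jk}p_{jl}.\tag{3}$$

### 4.2 Variance Reduction

A swap contributes the correct sign to $W_{ij}(k,l)$ when $i$ and $j$ lie in different rows. It contributes the wrong sign when they lie in the same block, and the final permutation must compensate for this.

Define the *load* $\lambda_G(k,l)$ of a block $G$ as the expected sum of $Z^2$ over its swaps on $\{k,l\}$. The expectation is conditional on the history when the blocks are formed.

**Proposition 2 (Block Criterion).** *Suppose a procedure makes a bounded number of swaps, forms disjoint blocks at one stage, and reaches a nonnegative integral table. It then distributes the blocks' seats as in Step 5. If every block $G$, with initial row $|G|q$, satisfies*

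$$\lambda_G(k,l)\le |G|\,q_kq_l\qquad(k\ne l),$$

*then the design is safe and $W_{ij}(k,l)=W_{ij}(l,k)$.*

The load left after a sweep is at most $1/4$ for each pair of arms, however large $n$ is. A reserve whose size does not depend on $n$ can therefore absorb it.

**Theorem 1 (Safe Multi-Arm Swap Rounding).** *Let $P$ be a lottery matrix with $K\ge3$. Suppose $p_{ik}\ge\varepsilon>0$ for every $k$ and every $i$ in a set $R$ with*

$$|R|\ \ge\ \min\left\{\frac1{4\varepsilon^2}+\frac{K^2}{\varepsilon},\ \frac{17}{\varepsilon^2}\right\}.$$

*Then Algorithm 1 yields a safe design using $O(nK)$ swaps, for any choice of strata.*

For example, with three arms it suffices that 115 participants each have probability at least $0.1$ of every arm.

### 4.3 The Threshold

Let $\varepsilon^*(n,K)$ be the supremum of $\min_{i,k}p_{ik}$ over all $n\times K$ lottery matrices that have no safe design.

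**Theorem 2 (Sharp Threshold).**

*(a) For $3\le K\le\sqrt{n-1}$,*

$$\frac1{9\sqrt n}\le\varepsilon^*(n,K)\le\sqrt{\frac{17}n},\qquad -\frac Kn\le\varepsilon^*(n,K)-\frac1{2\sqrt n}\le\frac{K^2}n.$$

*(b) Let $3$ divide $n$, and let $\varepsilon>0$ satisfy $n\varepsilon^2+\frac32\varepsilon<\frac3{16}$. Some lottery matrix with three equal capacities and all entries at least $\varepsilon$ has no safe design.*

The lower bound in (a) violates (3) by using two small arms. Part (b) shows that the order $n^{-1/2}$ persists with equal capacities. There the obstruction is an integer count whose mean is $1/2$.

### 4.4 General Linear Estimators

For other contrasts, and for outcomes of either sign, the loss is bounded.

**Proposition 3 (Variance Formula).** *Under the design of Theorem 1, let $T=\sum_{i,k}a_{ik}A_{ik}$ and $g_i^{kl}=a_{ik}-a_{il}$. Then*

$$\mathbb V(T)=\sum_{k<l}\sum_{i<j}W_{ij}(k,l)\,(g_i^{kl}-g_j^{kl})^2\le2\,\mathbb V_{\rm ind}(T).$$

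### 4.5 Many Arms

Since $\varepsilon\le1/K$, Theorem 1 allows $O(\sqrt n)$ arms. Assignments to caseworkers or classrooms may involve many more. Say that $P$ has *$\Lambda$-overlap* if

$$\frac{B_k}{\Lambda n}\le p_{ik}\le\frac{\Lambda B_k}{n}\qquad\text{for all }i,k.$$

**Theorem 3 (Constant Capacities Suffice).** *There is an absolute constant $c_0$ with the following properties.*

*(a) If $P$ has $\Lambda$-overlap with $\Lambda\ge2$, and $\min_kB_k\ge\Lambda^{c_0}$, then a safe design exists. It can be sampled in expected polynomial time.*

*(b) For positive integers $b$ and $\Lambda\ge 8b$, there are arbitrarily large lottery matrices with $\Lambda$-overlap, all capacities equal to $b$, and no safe design.*

This requires a different construction. We run a Markov chain on feasible assignments in which unit $i$ moves to arm $l$ at rate exactly $p_{il}$. The marginals stay exact at all times. The covariances are determined by which units move together, and we show that two-unit exchanges outweigh longer cycles in every entry of $W$.

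## 5 Covariate-Stratified Swap Rounding

The strata in Step 1 are arbitrary, so we may choose them using covariates. Fix $K$ and $\varepsilon>0$, and assume the following.

- **Superpopulation.** The vectors $(V_i,Y_i(1),\dots,Y_i(K))$ are iid, and the outcomes have finite second moments. The design uses only the covariates $V_{1:n}$ and independent randomness.
- **Probabilities.** The lottery matrix is a function of $V_{1:n}$ with entries at least $\varepsilon$. For fixed functions $p_k\ge\varepsilon$, we have $\max_{i,k}|p_{ik}-p_k(V_i)|\to0$ in probability. This leaves room to make the column sums integers.
- **Strata.** The reserve is the first $\lceil17/\varepsilon^2\rceil$ units. The others are stratified by a finite partition $\mathcal P_n$ of the covariate space. These partitions are nested, generate its $\sigma$-field, and have $o(n)$ cells.

Write $\theta_k=\mathbb EY(k)$, $\mu_k(V)=\mathbb E[Y(k)\mid V]$ and $\sigma_k^2(V)=\mathbb V(Y(k)\mid V)$. Let $\hat\mu_{ik}$ be the average of $A_{jk}Y_j/p_{jk}$ over all units $j$ in the same cell as $i$. Let $\hat\Sigma$ be the sample covariance matrix of the vectors with coordinates

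$$\hat\psi_{ik}=\hat\mu_{ik}+A_{ik}(Y_i-\hat\mu_{ik})/p_{ik}.$$

**Theorem 4 (Efficiency and Valid Confidence Intervals).** *Under these assumptions the design is safe for every $n\ge17/\varepsilon^2$. Moreover,*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=\operatorname{cov}(\mu(V))+\operatorname{diag}\left(\mathbb E\frac{\sigma_k^2(V)}{p_k(V)}\right),$$

*and $\hat\Sigma\to\Sigma$ in probability. Whenever $c^\top\Sigma c>0$, the interval $c^\top\hat\theta\pm z_{1-\alpha/2}(c^\top\hat\Sigma c/n)^{1/2}$ has asymptotic coverage $1-\alpha$.*

The matrix $\Sigma$ is the semiparametric efficiency bound of Hahn (1998) and Cattaneo (2010). No smoothness of the outcomes or probabilities is needed.

## 6 Discussion

With two arms, exact budgets can always be imposed without losing precision for nonnegative outcomes. With more arms this requires overlap, and the required amount vanishes at rate $n^{-1/2}$.

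Some questions remain. We identify the leading constant only for $K=o(n^{1/4})$. The threshold is a worst case over lottery matrices, so particular matrices below it may still have safe designs. The exponent in Theorem 3 is not optimized, and Theorem 4 keeps $K$ fixed. Our results are theoretical, and we report no simulations.

# Supplementary Material

## A Proofs of the Propositions

**Proof of Proposition 1.** Taking $u=e_i$ and $v=e_j$ in Criterion 3 shows that (a) implies (b).

Assume (b), and let $z_i$ be the arm of unit $i$. For $i\ne j$ and sets of arms $S\subseteq S'$,

$$\operatorname{cov}(\mathbf 1\{z_i\in S\},\mathbf 1\{z_j\in S'\})=-\sum_{k\in S,\ l\notin S'}W_{ij}(k,l)\le0.$$

Each row of $a$ is a constant plus a nonnegative combination of indicators of its upper level sets. Comonotonicity makes any two such sets nested, even when they come from different rows. Hence $\operatorname{cov}(a_{iz_i},a_{jz_j})\le0$, which gives (c).

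The coefficients in Criterion 3 are comonotone, so (c) implies (a). ∎

**Proof of Proposition 2.** Feasibility holds because all operations preserve column sums.

Fix a row $r$ and arms $k\ne l$. A swap of this row on $\{k,l\}$ lowers the conditional mean of $r_kr_l$ by the conditional mean of $Z^2$. Any other swap changes at most one factor. Therefore

$$r_kr_l+\sum_{\text{swaps of this row on }\{k,l\}\text{ so far}}Z^2\quad\text{is a martingale.}\tag{4}$$

Let $X_i$ be the current row of unit $i$, or its block's row divided by the block size. Set $X=A$ after the final permutations. Then $X$ is a martingale starting at $P$. Hence $\mathbb EA=P$, and $W_{ij}(k,l)$ is the expected sum of $\Delta X_{ik}\Delta X_{jl}$ over all steps.

Suppose $i$ and $j$ lie in different rows, representing $m$ and $m'$ units. A swap of those rows on $\{k,l\}$ contributes $Z^2/(mm')\ge0$. Other swaps contribute zero, and the final permutations contribute zero in expectation.

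Suppose instead that $i$ and $j$ enter the same block, with initial row $mq$, load $\lambda$ on $\{k,l\}$, and final row $M$. Condition on the history at its formation. Its swaps contribute $-\lambda/m^2$ in expectation. Given $M$, the permutation contributes

$$\frac{M_kM_l}{m(m-1)}-\frac{M_kM_l}{m^2}=\frac{M_kM_l}{m^2(m-1)}.$$

By (4), $\mathbb E[M_kM_l]=m^2q_kq_l-\lambda$. The total contribution after formation is thus

$$\frac{mq_kq_l-\lambda}{m(m-1)}\ge0.$$

All contributions are symmetric in $k,l$. Proposition 1 completes the proof. ∎

**Proof of Proposition 3.** By (2) and the symmetry of $W_{ij}$,

$$\operatorname{cov}(a_{iz_i},a_{jz_j})=-\sum_{k<l}W_{ij}(k,l)g_i^{kl}g_j^{kl}.$$

Also, $\mathbb V(a_{iz_i})=\sum_{k<l}p_{ik}p_{il}(g_i^{kl})^2$. Substituting (1) and summing gives the formula. The bound follows from $(x-y)^2\le2x^2+2y^2$ and (1). ∎

## B Proof of Theorem 1

Note that $K\varepsilon\le1$. After the sweep in Step 2, at most $\binom K2$ reserve units have two entries above $\varepsilon$. Every other reserve unit has a row of the form

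$$q^h=\varepsilon\mathbf 1+(1-K\varepsilon)e_h.$$

Call $h$ its *type*. If $K\varepsilon=1$, give all these units type 1.

Call a unit a *leftover* if it is still fractional after Step 3. Each pair of arms lies in the support of at most one leftover. Consequently, each arm lies in the support of at most $K-1$ leftovers.

To *round a leftover against a block*, repeatedly choose two positive entries $r_k,r_l$ of the leftover and swap with $\alpha=r_k$, $\beta=r_l$. This takes fewer than $K$ swaps and has two properties.

- At all times, the block's entries have changed by less than one, and only on the leftover's support.
- By (4), the expected sum of $Z^2$ on $\{k,l\}$ equals the leftover's initial product $r_kr_l$, which is at most $1/4$.

### B.1 The case $|R|\ge 1/(4\varepsilon^2)+K^2/\varepsilon$

Let $m_h$ be the number of units of type $h$. Make them a block if $m_h\ge(K-1)/\varepsilon$. Since $\binom K2\le K/\varepsilon$, the total number $m$ of units in blocks satisfies

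$$m\ge|R|-\binom K2-\frac{K(K-1)}\varepsilon\ge\frac1{4\varepsilon^2}.$$

Choose one block $g$, with probability $m_g/m$.

For each other block $h$, let $\phi$ be the fractional part of $m_h\varepsilon$. Write its row as an integer vector plus the $K-1$ *proxies*

$$\phi e_k+(1-\phi)e_h,\qquad k\ne h.$$

The integer vector is nonnegative: its entries off $h$ are $\lfloor m_h\varepsilon\rfloor$, and its entry at $h$ is at least $m_h\varepsilon-(K-1)$.

Include the proxies as units in the sweep of Step 3, and count those that remain fractional as leftovers. Two proxies from one block share at most the arm $h$, so they never swap with each other. Every step is therefore a swap between distinct rows of the table.

Now round all leftovers against block $g$. Its entries start at or above $K-1$, so they stay nonnegative. All other rows become integral. The integer column sums then force row $g$ to be integral too.

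Consider the load of block $h$. If it is chosen, its load on each pair is at most $1/4$. If it is not chosen, its load is zero on pairs avoiding $h$. On $\{h,k\}$ it is then at most $1/4$, by (4) applied to the proxy.

Averaging over the choice of $g$, for $k,l\ne h$ we get

$$\lambda(k,l)\le\frac{m_h}{4m}\le m_h\varepsilon^2=m_hq^h_kq^h_l.$$

For the remaining pairs, $q^h_h\ge1/K$ gives

$$\lambda(h,k)\le\frac14\le\frac{K-1}K\le m_hq^h_hq^h_k.$$

Proposition 2 applies.

### B.2 The case $|R|\ge17/\varepsilon^2$

Set $m=\lceil5/(K\varepsilon^2)\rceil$. We have

$$3Km+\binom K2\le\frac{15}{\varepsilon^2}+2K^2\le|R|.$$

Dividing each type into groups of $m$ wastes fewer than $Km$ units. We can therefore form exactly $2K$ blocks of size $m$, each of a single type. Every entry of every block is at least $m\varepsilon\ge5$. Run Step 3 on all other units.

**Absorbing the leftovers.** We color the leftovers so that intersecting supports receive different colors, using the standard greedy bound for linear hypergraphs. Process the supports in nonincreasing order of size, and consider one of size $r\ge2$. Earlier supports through a fixed one of its arms each use at least $r-1$ arms outside it, and these sets of arms are disjoint. It therefore meets at most

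$$r\,\frac{K-r}{r-1}<2K$$

earlier supports. So $2K$ colors suffice.

Match colors to blocks by a uniformly random bijection, and round each leftover against its block. Every block entry changes by less than one. The load on each block and pair of arms is at most $1/(8K)$.

**Rounding the blocks.** Number the blocks, and draw a uniformly random ordering $k_1,\dots,k_K$ of the arms. For $c=1,\dots,2K-1$ in turn, and for $t=1,\dots,K-1$ in turn, swap blocks $c$ and $c+1$ on $\{k_t,k_{t+1}\}$. Choose the step sizes to send entry $(c,k_t)$ to its floor or ceiling. Skip the swap if that entry is already an integer.

A rounded entry is never changed again. Row sums make the last entry of each processed row integral, and column sums make the last row integral.

Each of these swaps has $|Z|<1$ and conditional variance at most $1/4$. Each entry takes part in at most four of them. Including the absorption stage, it moves by less than five, so it stays nonnegative.

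A fixed pair of arms is consecutive with probability $2/K$, and in that event each block makes at most two swaps on it. The total load therefore satisfies

$$\lambda(k,l)\le\frac1{8K}+\frac1K\le m\varepsilon^2\le mq_kq_l.$$

Proposition 2 again applies.

In both cases the sweeps and the final stage use $O(nK+K^2)$ swaps. This is $O(nK)$, since the hypothesis implies $K\le n$. ∎

## C Proof of Theorem 2

**Upper bounds in (a).** Apply Theorem 1 with all units in the reserve. Its hypothesis holds if $\varepsilon\ge\sqrt{17/n}$. It also holds if $\varepsilon\ge1/(2\sqrt n)+K^2/n$, because then $n\varepsilon(\varepsilon-K^2/n)\ge1/4$.

**Lower bounds in (a).** Put

$$t=\sqrt{n-1},\qquad \varepsilon=\frac{1-2/t}{2t+K},\qquad a=\frac{1-(K-2)\varepsilon}2.$$

Give unit 1 the row $(a,a,\varepsilon,\dots,\varepsilon)$, and give all other units a common row $r$. For $k<K$, choose $r_k\in[\varepsilon,\varepsilon+t^{-2})$ to make column $k$ sum to an integer. Set $r_K=1-\sum_{k<K}r_k$. The last column sum is then an integer as well.

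Since $3\le K\le t$, we have $K\varepsilon\le1/3$ and $K/t^2\le1/3$. Thus all entries are at least $\varepsilon$. However,

$$\sqrt{(n-1)r_1r_2}<t\varepsilon+\frac1t=\frac{1-K\varepsilon}2<a,$$

which violates (3). So no safe design exists. Finally, $\varepsilon\ge1/(9t)\ge 1/(9\sqrt n)$, and

$$\varepsilon\ge\frac1{2t}-\frac{K+4}{4t^2}\ge\frac1{2\sqrt n}-\frac Kn.$$

**Part (b).** Split the units into three groups of size $m=n/3$, and read indices modulo 3. A unit in group $h$ receives arm $h+1$ with probability $\varepsilon+1/(2m)$, arm $h-1$ with probability $\varepsilon$, and arm $h$ otherwise. All capacities equal $m$. All entries are at least $\varepsilon$, because $\varepsilon<1/8$.

Suppose a safe design exists, and let $M_{hk}$ count the units of group $h$ in arm $k$. Every row and column of $M$ sums to $m$, so

$$D=M_{12}-M_{21}=M_{23}-M_{32}=M_{31}-M_{13}.$$

The variable $D$ is an integer with mean $1/2$. Hence $\mathbb V(D)\ge1/4$.

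Put $S_h=(M_{h,h+1}+M_{h+1,h})/2$. Then

$$M_{h,h+1}=S_h+\tfrac D2,\qquad M_{h,h-1}=S_{h-1}-\tfrac D2,\qquad M_{hh}=m-S_h-S_{h-1}.$$

The variable $S_{h+1}$ involves neither group $h$ nor arm $h$. Safety therefore gives $\operatorname{cov}(S_{h+1},M_{hh})\ge0$. Summing over $h$ shows that $\sum_h\operatorname{cov}(S_h,S_{h-1})\le0$. It follows that

$$-\sum_h\operatorname{cov}(M_{h,h+1},M_{h,h-1})=\frac34\mathbb V(D)-\sum_h\operatorname{cov}(S_h,S_{h-1})\ge\frac3{16}.$$

Now expand the left side over pairs of units. Terms with distinct units are nonpositive by safety. The remaining terms sum to

$$3m\varepsilon\left(\varepsilon+\frac1{2m}\right)=n\varepsilon^2+\frac32\varepsilon<\frac3{16},$$

a contradiction. ∎

## D Proof of Theorem 3

Write $\pi_k=B_k/n$, $b=\min_kB_k$ and $s_{kl}=n\pi_k\pi_l$. The letter $C$ denotes quantities bounded by absolute powers of $\Lambda$, and may change from line to line. Choosing $c_0$ large makes $b$ exceed any fixed finite list of such quantities.

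For a set $U$ of arms, put $\pi[U]=\prod_{v\in U}\pi_v$. We repeatedly use

$$\sum_{w=1}^K\pi[U\cup\{w\}]\le(|U|+1)\pi[U].\tag{5}$$

The comparison with independent dynamics in D.2 is in the spirit of the generator method (Barbour, 1988) and propagation of chaos (Sznitman, 1991).

### D.1 The chain

For a feasible assignment $z\in[K]^n$, let $F_{kl}=\sum_{i:z_i=k}p_{il}$. Row $k$ and column $k$ of $F$ both sum to $B_k$, and

$$s_{kl}/\Lambda\le F_{kl}\le\Lambda s_{kl}.$$

We decompose the off-diagonal part of $F$ into short directed cycles. Define

$$J_{kl}=(F_{kl}-F_{lk})_+,\qquad \kappa_{kl}=\frac{J_{kl}}{\Lambda s_{kl}}\in[0,1].$$

Let $Q$ be the stochastic matrix with off-diagonal entries $Q_{kl}=\kappa_{kl}\pi_l$. Corresponding row and column sums of $J$ agree, and $\pi_kQ_{kl}=J_{kl}/(\Lambda n)$. Hence $\pi$ is stationary for $Q$.

Put $L=\lceil4\Lambda^2\rceil$. Draw a stationary $Q$-path $v_0,\dots,v_L$ and an independent $v_{L+1}\sim\pi$. Discard the draw if $v_0=\dots=v_L$. Otherwise, close the walk by returning to $v_0$, delete self-loops, and split it into simple cycles by a fixed rule. Let $y_1(\gamma)$ be $\Lambda n/L$ times the expected number of occurrences of the cycle $\gamma$.

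With $\alpha_k=1-(Q_{kk})^L$, the total $y_1$-weight on an arc $(k,l)$ is

$$J_{kl}+\frac\Lambda Ls_{kl}(\alpha_k+\alpha_l).$$

The first term comes from the path, and the second from the two closing arcs. Give the two-cycle on $\{k,l\}$ the additional weight

$$y_2(k,l)=\min(F_{kl},F_{lk})-\frac\Lambda Ls_{kl}(\alpha_k+\alpha_l)\in\left[\frac{s_{kl}}{2\Lambda},\ \Lambda s_{kl}\right].$$

Then $y=y_1+y_2$ puts total weight exactly $F_{kl}$ on each arc.

In state $z$, each cycle $\gamma$ fires at rate $y(\gamma)$. For each of its arcs $(k,l)$, independently choose a unit $i$ in arm $k$ with probability

$$\frac{p_{il}}{F_{kl}}\in\left[\frac{1}{\Lambda^2B_k},\ \frac{\Lambda^2}{B_k}\right].\tag{6}$$

Move the chosen units along their arcs simultaneously. This preserves feasibility, and unit $i$ moves to arm $l\ne z_i$ at rate exactly $p_{il}$. The generator $\mathcal L$ therefore satisfies

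$$\mathcal LA_{ik}=p_{ik}-A_{ik}.\tag{7}$$

Every lottery matrix has a feasible design with marginals $P$ that can be sampled in polynomial time (Gandhi et al., 2006). Start the chain from such a design, and output its state at time $12\log n$. By (7), the marginals remain exact. Walks and two-cycles can be simulated directly at total rate $O(\Lambda n)$, and $\Lambda\le n$, so the expected running time is polynomial.

We need two bounds on the cycles. For $2\le|U|\le8$,

$$\sum_{\gamma\supseteq U}y_1(\gamma)\le Cn\sum_{u\ne v}\kappa_{uv}\,\pi[U\cup\{u,v\}],\qquad \sum_{\gamma\supseteq U}y(\gamma)\le Cn\,\pi[U].\tag{8}$$

For the first bound, specify the time and the endpoints $(u,v)$ of the path's first move. This has probability at most $\pi_u\kappa_{uv}\pi_v$. Then specify the first visit time of each $w\in U\setminus\{u,v\}$. Each such visit has conditional probability at most $\pi_w$. There are at most $(L+2)^9$ choices of times, and a walk yields at most $L+2$ cycles. The second bound follows from the first, (5), and $y_2(k,l)\le\Lambda s_{kl}$.

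### D.2 Any four units are nearly independent

Fix a set $I$ of at most four units. Let $\nu_t$ be the law of $z_I$ at time $t$, and let $\nu$ be its law under independent assignment from $P$. For a signed measure $\eta$ on $[K]^I$, define

$$\|\eta\|=\max_c\frac{|\eta(c)|}{\prod_{i\in I}\pi_{c_i}}.$$

We claim that

$$\|\nu_t-\nu\|\le C/b\qquad\text{for }t\ge t_0:=10\log n.\tag{9}$$

Let $\mathcal L_0$ be the generator that independently redraws each unit $i\in I$ from its lottery at rate one. In state $z$, put $a=z_I$, and let $\rho(z,a')$ be the rate at which our chain changes $a$ to $a'$. Write $S=\{i:a_i'\ne a_i\}$. Let $a^{(i)}$ be $a$ with only coordinate $i$ changed to $a_i'$.

The rates of each individual unit agree under the two generators. Therefore $\dot\nu_t=\nu_t\mathcal L_0+\eta_t$, where

$$\eta_t=\mathbb E\sum_{a':\,|S|\ge2}\rho(z,a')\Big[\delta_{a'}-\delta_a-\sum_{i\in S}(\delta_{a^{(i)}}-\delta_a)\Big].$$

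This measure has total mass zero.

Units that move together use distinct arcs of one cycle. With $U=\{a_i,a_i':i\in S\}$, (6) and (8) give

$$\rho(z,a')\le Cn\,\pi[U]\prod_{i\in S}(n\pi_{a_i})^{-1}.$$

Consequently,

$$\mathbb E[\mathbf 1\{z_I=a\}\rho(z,a')]\le C\|\nu_t\|\,n^{1-|S|}\,\pi[U]\prod_{i\in I\setminus S}\pi_{a_i}.$$

Fix $c$ and $S$. A pair $(a,a')$ contributes to $\eta_t(c)$ only if $a_i=c_i$ off $S$ and $c_i\in\{a_i,a_i'\}$ on $S$. Sum over which endpoint equals $c_i$, and then over the other endpoint using (5). Up to an absolute constant, this replaces $\pi[U]$ by $\pi[U_0]$, where $U_0=\{c_i:i\in S\}$.

The set $U_0$ is nonempty and every $\pi_v\ge b/n$, so

$$\pi[U_0]\le(n/b)^{|S|-1}\prod_{i\in S}\pi_{c_i}.$$

Since $|S|\ge2$, we conclude that $\|\eta_t\|\le C\|\nu_t\|/b$.

Redrawing one coordinate multiplies the norm by at most $\Lambda$. Redrawing all coordinates annihilates a measure of mass zero. Under $\mathcal L_0$, the probability that some coordinate has not been redrawn by time $t$ is at most $4e^{-t}$. Hence $\|\eta e^{t\mathcal L_0}\|\le Ce^{-t}\|\eta\|$ whenever $\eta$ has mass zero.

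Put $d(t)=\|\nu_t-\nu\|$. We have $d(0)\le n^4$ and $\|\nu\|\le\Lambda^4$. Variation of constants gives

$$d(t)\le Cn^4e^{-t}+\frac Cb\int_0^te^{-(t-s)}(1+d(s))\,ds.$$

When $C/b\le1/2$, Grönwall's inequality yields $d(t)\le Cn^4e^{-t/2}+2C/b$. Since $b\le n$, this proves (9).

### D.3 The imbalance is small

Fix $i\ne j$, any arms $k,h$, and $t\ge t_0$. Let $E=\{z_i=k,\ z_j=h\}$. We claim that, for all $u\ne v$,

$$\mathbb E[\mathbf 1_E\,\kappa_{uv}]\le Cb^{-1/2}\pi_k\pi_h.\tag{10}$$

Put $H_{uv}=\sum_r(A_{ru}-p_{ru})p_{rv}$, so that $F_{uv}-F_{vu}=H_{uv}-H_{vu}$.

Under independent assignment from $P$, conditional on $E$, the variable $H_{uv}$ has mean at most $2\Lambda\pi_v$ in absolute value and variance at most $\Lambda^2\pi_v^2B_u$. Since $s_{uv}=B_u\pi_v$,

$$\mathbb E_{\rm ind}[\mathbf 1_EH_{uv}^2]\le C\pi_k\pi_hs_{uv}^2/b.$$

Each term in the expansion of $\mathbf 1_EH_{uv}^2$ involves at most four units. Let $\mathbb E_\pi$ denote expectation when the arms are iid with law $\pi$. By (9), passing from independent assignment to our chain changes the expectation by at most

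$$\frac Cb\,\mathbb E_\pi\Big[\mathbf 1_E\Big(\Lambda\pi_v\sum_r(A_{ru}+p_{ru})\Big)^2\Big]\le\frac Cb\,\pi_k\pi_hs_{uv}^2.$$

The last step uses that, given $E$, the count $\sum_rA_{ru}$ is at most two plus a binomial variable of mean at most $B_u$.

The same bounds hold for $H_{vu}$. Also $\Pr(E)\le C\pi_k\pi_h$ by (9). The Cauchy–Schwarz inequality now gives (10).

### D.4 The covariances become positive

Fix $i\ne j$ and $k\ne l$, and let $w(t)=\operatorname{cov}(A_{ik},A_{jl})$ at time $t$. By (7),

$$w'(t)=-2w(t)+\mathbb E\Gamma,$$

where $\Gamma$ is the sum over jumps of the rate times $\Delta A_{ik}\Delta A_{jl}$. Take $t\ge t_0$.

*Positive terms.* If $z_i=k$ and $z_j=l$, exchanging the two units gives $\Delta A_{ik}\Delta A_{jl}=1$. By (6) and the lower bound on $y_2$, the exchange has rate at least $1/(2\Lambda^5n)$. By (9), this event has probability at least $\pi_k\pi_l/(2\Lambda^2)$. The positive terms thus contribute at least $\pi_k\pi_l/(4\Lambda^7n)$.

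*Negative terms.* Suppose $i$ leaves $k$ while $j$ enters $l$ from an arm $h$. Only one unit leaves any arm, so $k,h,l$ are distinct. Such a cycle has only $y_1$-weight. By (6), (8), (10) and (5), the expected rate of these jumps is at most

$$\sum_{h\ne k,l}\frac{Cn}{B_kB_h}\sum_{u\ne v}\pi[\{k,h,l,u,v\}]\;b^{-1/2}\pi_k\pi_h\le\frac{C\pi_k\pi_l}{n\sqrt b}.$$

The only other negative case is that $j$ leaves $l$ while $i$ enters $k$, and it satisfies the same bound.

For sufficiently large $c_0$, it follows that

$$\mathbb E\Gamma\ge\frac{\pi_k\pi_l}{8\Lambda^7n}\ge\frac4{n^3}\qquad(t\ge t_0).$$

Since $w(t_0)\ge-1$, integrating for a further time $2\log n$ gives

$$w(12\log n)\ge-n^{-4}+2n^{-3}(1-n^{-4})>0.$$

Proposition 1 proves part (a).

### D.5 The lower bound

Let $K$ be any multiple of $2\Lambda\binom{2\Lambda}2$, and let $n=Kb$. Split the arms into $2\Lambda$ equal classes. Split the units equally among types indexed by unordered pairs of classes. Set

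$$p_{ik}=\frac1K\left(\frac1\Lambda+(\Lambda-1)\mathbf 1\{k\text{ lies in one of the two classes of }i\}\right).$$

The rows sum to one, the columns sum to $b$, and $P$ has $\Lambda$-overlap.

Suppose a safe design exists, and fix a unit $i$ of type $\{S,S'\}$. Write $p_j(S)=\sum_{k\in S}p_{jk}$. Applying (2) in both directions gives

$$\sum_{k\in S,\ l\in S'}W_{ij}(k,l)\le\frac\Lambda K\min\{p_j(S),p_j(S')\}.$$

The minimum is at most $1/2$ for the at most $n/\Lambda^2$ units of the same type as $i$. It equals $1/(2\Lambda^2)$ for all other units. Summing over $j\ne i$ and using (1), we obtain

$$p_i(S)p_i(S')\le\frac b\Lambda\le\frac18.$$

But $p_i(S)=p_i(S')\ge(1-1/\Lambda)/2\ge7/16$, a contradiction. ∎

## E Proof of Theorem 4

Safety follows from Theorem 1.

**Two variance bounds.** Condition on the data and fix an arm $k$. By (2), the numbers $c_{ij}=-\operatorname{cov}(A_{ik},A_{jk})$, $i\ne j$, are nonnegative. The column sum is fixed, so $\sum_{j\ne i}c_{ij}=p_{ik}(1-p_{ik})$. For any real numbers $f_i$, it follows that

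$$\mathbb V\Big(\sum_if_iA_{ik}\Big)=\sum_{i<j}c_{ij}(f_i-f_j)^2\le\frac12\sum_if_i^2.\tag{11}$$

Step 1 preserves each stratum's column total and leaves at most $K-1$ of its entries in column $k$ fractional. Entries equal to zero or one never change afterwards. The final count of a stratum $S$ in arm $k$ is therefore within $K$ of its mean. Its variance, which equals $\sum_{i\in S,j\notin S}c_{ij}$, is at most $K^2$. If $f$ equals $f_S$ on each stratum and vanishes on the reserve, the identity in (11) gives

$$\mathbb V\Big(\sum_if_iA_{ik}\Big)\le2K^2\sum_Sf_S^2.\tag{12}$$

Truncation and (11) also show that, for every integrable function $h_i=h(V_i,Y_i(1),\dots,Y_i(K))$,

$$\frac1n\sum_iA_{ik}h_i\xrightarrow{P}\mathbb E[p_k(V)h].\tag{13}$$

**Asymptotic normality.** Put $\xi_{ik}=Y_i(k)-\mu_k(V_i)$. Then

$$\hat\theta_k-\theta_k=\frac1n\sum_i(\mu_k(V_i)-\theta_k)+\frac1n\sum_i\frac{A_{ik}\xi_{ik}}{p_{ik}}+\frac1n\sum_i(A_{ik}-p_{ik})\frac{\mu_k(V_i)}{p_{ik}}.$$

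Given $\delta>0$, choose a function $f$ that is constant on the cells of some fixed $\mathcal P_{n_0}$ and satisfies $\mathbb E(f-\mu_k/p_k)^2<\delta$. Split the coefficients in the last sum into $f(V_i)\mathbf 1\{i\notin R\}$ and a remainder. By (12), the first part of that sum has conditional variance $o(n)$. By (11), the remainder has conditional variance at most $n(\delta+o_P(1))$. Both parts have conditional mean zero. As $\delta$ is arbitrary, the last term is $o_P(n^{-1/2})$.

Fix $c\in\mathbb R^K$. Given $(V_{1:n},A)$, the variables $\sum_kc_kA_{ik}\xi_{ik}/p_{ik}$ are independent and centered. By (13), their average conditional variance converges in probability to $\sum_kc_k^2\,\mathbb E[\sigma_k^2/p_k]$. They are dominated by the iid square-integrable variables $\varepsilon^{-1}\sum_k|c_k\xi_{ik}|$, so the conditional Lindeberg condition holds in probability.

The conditional characteristic function of their normalized sum thus converges in probability to a fixed Gaussian one. The first term of the decomposition depends only on $V_{1:n}$ and satisfies the ordinary central limit theorem. The two limits are therefore independent, and their sum has variance $c^\top\Sigma c$.

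**Variance estimation.** Now let $S$ range over the nonempty cells of $\mathcal P_n$, with reserve units included. Put $h_j=\mathbb E[Y_j(k)^2\mid V_j]$.

Given $V_{1:n}$, the estimate $\hat\mu_{ik}$ in cell $S$ has mean $|S|^{-1}\sum_{j\in S}\mu_k(V_j)$. By (11) and the law of total variance, its variance is at most $(1+\varepsilon^{-2})|S|^{-2}\sum_{j\in S}h_j$. For every $M>0$,

$$\sum_S\frac1{|S|}\sum_{j\in S}h_j\le M|\mathcal P_n|+\sum_jh_j\mathbf 1\{h_j>M\}.$$

So the sum of these variances over all units is $o_P(n)$.

The cell averages of $\mu_k$ minimize empirical squared error among cell-constant functions. Approximating $\mu_k$ on a fixed partition, as above, shows that this error is also $o_P(n)$. Hence

$$\frac1n\sum_i(\hat\mu_{ik}-\mu_k(V_i))^2\xrightarrow{P}0.$$

Consequently $n^{-1}\sum_i\|\hat\psi_i-\psi_i\|^2\to0$ in probability, where $\psi_{ik}=\mu_k(V_i)+A_{ik}\xi_{ik}/p_k(V_i)$. Each entry of $\psi_i$ and $\psi_i\psi_i^\top$ has the form $\sum_kA_{ik}h_i^{(k)}$ with integrable $h^{(k)}$. By (13), their averages converge to $\theta$ and $\Sigma+\theta\theta^\top$. Thus $\hat\Sigma\to\Sigma$ in probability, and Slutsky's theorem gives the stated coverage. ∎
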